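# Minimum Spanning Tree Construction in $O(1/\sqrt{\varepsilon})$ Rounds with $\tilde O(n^{1+\varepsilon})$ Messages on the Congested Clique

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimum spanning tree (MST) problem on the Congested Clique, where nodes know one another's identifiers and each node must learn its incident MST edges. For every $0<\varepsilon\le 1$ we give a randomized algorithm that, with high probability, computes an exact MST in $O(1/\sqrt\varepsilon)$ rounds using $\tilde O(n^{1+\varepsilon})$ messages. The known constant-round algorithms use a quadratic number of messages on dense inputs. The best previous trade-off, due to Pemmaraju and Sardeshmukh (2016), took $O(\log^* n/\varepsilon)$ rounds. With $\tilde O(n)$ messages, we lower the running time from $O(\log n\log^* n/\log\log n)$ to $O(\sqrt{\log n/\log\log n})$.

The main new tool is an algorithm for the subgraph formed by all edges touching a known set of $O(n/q^7)$ nodes, for $q$ between roughly $\log^3 n$ and $n^{1/8}$. It finds the MST of this subgraph in $O(\log_q n)$ rounds with only $O(n\log^2 n)$ messages. Applying it to random node sets replaces most stages of the usual edge-sampling recursion.

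## 1 Introduction

In the *Congested Clique*, $n$ nodes compute in synchronous rounds, and in each round every node may send a separate $O(\log n)$-bit message to every other node. A single round can therefore involve $\Theta(n^2)$ messages, although a spanning tree has only $n-1$ edges. We ask how quickly an MST can be built when the total number of messages is close to $n$.

Lotker et al. [11] introduced the model and gave an $O(\log\log n)$-round MST algorithm. Pemmaraju and Sardeshmukh [14] obtained $O(\log\log\log n)$ rounds (see also Hegeman et al. [7]), and Ghaffari and Parter [6] obtained $O(\log^* n)$. Jurdziński and Nowicki [8] reached $O(1)$ rounds, and Nowicki [13] did so deterministically. This settles the asymptotic number of rounds, but all these algorithms send $\Omega(n^2)$ messages on dense inputs.

Saving messages has so far been expensive in time. Hegeman et al. [7] showed that $\Omega(n^2)$ messages are necessary if nodes do not know their neighbors' identifiers. When they do (the $KT_1$ assumption), $\tilde O(n)$ messages suffice [7, 10], where $\tilde O$ hides factors polylogarithmic in $n$. The closest earlier work is that of Pemmaraju and Sardeshmukh [15], who achieved $O(\log^* n/\varepsilon)$ rounds with $\tilde O(n^{1+\varepsilon}/\varepsilon)$ messages.

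The factor $\log^* n$ in [15] comes from a subroutine, but the factor $1/\varepsilon$ is the depth of an edge-sampling recursion. In the related model of dynamic graph streams, such a factor is unavoidable: Assadi, Kol and Zhang [2] showed that $p$ passes require $n^{1+\Omega(1/p)}$ space. We show that the Congested Clique admits a quadratically better dependence.

### 1.1 Main Results

We assume $KT_1$, $O(\log n)$-bit weights and private random bits. As in [15], each node must output its incident MST edges.

**Main Theorem.** *For every integer $2\le k\le n$, let $\lambda=\log n/\log k$. There is a Monte Carlo algorithm that, with probability at least $1-1/n$, computes an MST in $O(\sqrt\lambda)$ rounds using $O(nk\sqrt\lambda\log^3 n)$ messages.*

This is proved as Theorem 14. Two choices of $k$ are of particular interest.

- For $k=\lceil n^\varepsilon\rceil$ we get $O(1/\sqrt\varepsilon)$ rounds and $O(n^{1+\varepsilon}\log^{3.5}n)$ messages. Equivalently, $O(r)$ rounds suffice with $\tilde O(n^{1+1/r^2})$ messages. In particular, the running time of [14] is attainable with $n^{1+o(1)}$ messages.
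- For $k=\lceil\sqrt{\log n}\rceil$ we get $O(\sqrt{\log n/\log\log n})$ rounds and $O(n\log^4 n)$ messages.

| Algorithm | Rounds | Messages on a weighted clique |
|---|---|---|
| [14] | $O(\log\log\log n)$ | $\tilde O(n^2)$ |
| [8], and [13] (deterministic) | $O(1)$ | $O(n^2)$ |
| [15] | $O(\log^* n/\varepsilon)$ | $\tilde O(n^{1+\varepsilon}/\varepsilon)$ |
| **This paper** | $O(1/\sqrt\varepsilon)$ | $\tilde O(n^{1+\varepsilon})$ |
| [15] | $O(\log n\log^* n/\log\log n)$ | $\tilde O(n)$ |
| **This paper** | $O(\sqrt{\log n/\log\log n})$ | $\tilde O(n)$ |

Local computation takes polynomial time, and one node learns the entire tree. If every node must learn the entire tree, as in [14], this takes $O(1)$ further rounds and $O(n^2)$ further messages. We do not prove a lower bound matching our trade-off.

### 1.2 Random Sampling with Few Messages

**Sampling edges.** Karger, Klein and Tarjan [9] showed that the minimum spanning forest of a random subgraph excludes most edges from the MST. In [15] the surviving edges are extracted by giving each Borůvka cluster a weight threshold and adding up sketches of the edges below it; see also [12]. Internal edges cancel in the sum, as in Ahn, Guha and McGregor [1].

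Section 2 develops a version of this method, which we call a *filter*. It uses fresh randomness at each Borůvka level, as in [1], and successive decoding of power sums, as in Becker et al. [3]. The *width* of a filter is the number of new edges that a cluster may have to decode. With $\tilde O(k)$ messages per node, the width falls by a factor $k$ in $O(1)$ rounds. Starting from width $n^2$, this alone takes $O(\log_k n)$ rounds.

**Sampling vertices.** Our main contribution is to reach width $q^{16}$ in $O(\log_q n)$ rounds without paying a factor $q$ in messages. Let $T$ be a random set of about $n/q^7$ nodes. Any fixed $q^{16}$ edges are likely to touch $T$, so the edges touching $T$ can serve as the random subgraph.

In this subgraph, nodes of $T$ can afford long sketches. We give an asymmetric sketch in which a node outside $T$ sends just one word per set. It reveals up to $q^6$ nodes outside $T$ that are incident on light edges leaving the set. These nodes are then questioned directly, and the number of MST fragments falls by a factor $\Omega(q)$ in $O(1)$ rounds.

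The total time is $O(\log_q n+\log_k q)$, and we choose $q$ to balance the two terms.

### 1.3 Preliminaries

**MST problem.** The nodes are $V=\{1,\dots,n\}$; other identifiers can be replaced by their ranks. We assume that $n$ exceeds a suitable constant, and we write $L=\lceil\log_2 n\rceil$. A *word* has $O(\log n)$ bits.

The input $G$ is a weighted clique, and each node knows its incident weights. Missing edges can be given a weight above all others. By appending the endpoints to each weight, we make the weights $w(e)$ distinct positive integers from which the edges can be read off. Fix a prime $P=n^{O(1)}$ larger than $n^{12}$ and all weights.

**Cuts and contraction.** An edge *leaves* a set if exactly one endpoint is in the set. A *fragment* is the node set of a subtree of the MST under consideration. For a tree $F$, let $F[u,v]$ be the largest weight on its $u$–$v$ path. We use three standard facts about a connected graph with MST $F$.

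- An edge is in $F$ if and only if it is the lightest edge leaving some set.
- Every $u$–$v$ path has an edge of weight at least $F[u,v]$.
- If disjoint node sets are contracted, the MST of the resulting multigraph is contained in $F$.

**Samples with short seeds.** For $n^{-2}\le p\le1$, a *$p$-sample* is the set $\{z\in\mathbb F_P: g(z)<pP\}$, where $g$ is a uniformly random polynomial of degree less than $10L$. Its seed has $10L$ words. Memberships are $10L$-wise independent, each with probability in $[p,2p]$. We sample nodes by identifier and edges by weight.

**Lemma 1.** *Let $s$ be an integer with $80L/p\le s\le P$. Each of the following holds with probability at least $1-8n^{-10}$: (i) a fixed set of size at least $s$ meets a $p$-sample; (ii) a fixed set of size at most $s$ has at most $4ps$ sampled elements.*

*Proof.* By shrinking or enlarging the set, assume that its size is $s$. Bellare and Rompel [4] showed that, for even $t\ge4$, a sum $\xi$ of $t$-wise independent $[0,1]$-valued variables with mean $\nu$ satisfies
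$$\Pr(|\xi-\nu|\ge a)\le 8\big((t\nu+t^2)/a^2\big)^{t/2}.$$
Here $t=10L$ and $8t\le\nu\le2ps$. For $a=\nu$ the bound is at most $8\cdot4^{-5L}\le 8n^{-10}$. ∎

**Sparse recovery.** Let $(c_x)_{0<x<P}$ be a vector over $\mathbb F_P$ with at most $d$ nonzero entries. It is determined by its *power sums* $\sum_x c_xx^j$ for $0\le j<2d$, because Vandermonde matrices are invertible. It can be computed from them in time polynomial in $P$ by Reed–Solomon decoding.

**Routing.** Each procedure has a predetermined set of nodes called *servers*, one of which is its *leader*. We use the following primitives.

**Lemma 2.** *Each of these tasks takes $O(1)$ rounds.*

*(a) The leader gathers $O(n)$ words in total from other nodes, or scatters $O(n)$ words in total to them. This uses $O(n)$ messages.*

*(b) Suppose that $n'$ nodes form $N$ groups known to the leader, that there are $b$ servers, and that $Nb=O(n)$. The leader delivers a list of $O(b)$ words per group to all members of that group, or learns for each group the sum of its members' vectors in $\mathbb F_P^{O(b)}$. This uses $O(n'b+n)$ messages.*

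*(c) A set of $b\le\sqrt n$ servers exchange words, each sending and receiving $O(n)$ of them. This uses $O(nb)$ messages.*

*Proof.* (a) The senders report their counts and receive offsets, so that the words are numbered consecutively, sender by sender. Word $i$ travels through node $1+(i\bmod n)$. Every link carries $O(1)$ words. Scattering is symmetric.

(b) The leader tells each participant its group. Each server handles $O(1)$ coordinates for all groups and exchanges $O(1)$ words directly with each participant. The $O(Nb)$ entries or sums move between the leader and the servers by (a).

(c) First suppose that each ordered pair $(i,j)$ of servers has $O(n/b)$ words. Divide $V$ into $b$ nearly equal blocks, and spread the words of $(i,j)$ evenly over relays in block $(i+j)\bmod b$. Every link carries $O(1)$ words.

In general, each server sorts its words by destination and deals them cyclically to the $b$ servers. Each server then holds $O(n/b)+b=O(n/b)$ words per destination. Thus two applications of the first case suffice. ∎

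In the procedures of Sections 2 and 3, we use only (b), direct messages to or from servers, and (a) among servers. Every message therefore has a server at one end. Any number of these procedures with disjoint server sets can run in parallel at half speed, because a link is used by at most two of them.

## 2 Filters via Random Edge-Sampling

In this section, $\Gamma$ is a connected multigraph with $N\ge2$ vertices. It is obtained from a subgraph $G'$ of $G$ on $n'$ nodes by contracting the groups of a partition and deleting loops. Each node knows its edges in $G'$, and the leader knows the partition. Nodes need not know which of their edges have become loops.

**Definition 3 (filter).** A *filter* for $\Gamma$ consists of a spanning tree $H$, partitions $\mathcal C_1,\dots,\mathcal C_\ell$ of the vertices into *clusters* with $\ell\le L$, and a threshold $t_C$ for each cluster of each partition. Put
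$$B_C=\{e: e\text{ leaves }C,\ w(e)<t_C\},\qquad B_{<i}=\bigcup_{j<i}\ \bigcup_{C\in\mathcal C_j}B_C,\qquad B=B_{<\ell+1}.$$
We require that $H[u,v]\le w(uv)$ for every edge $uv\notin B$. The *width* is the maximum of $|B_C\setminus B_{<i}|$ over all $i$ and all $C\in\mathcal C_i$.

An edge outside $H\cup B$ is the heaviest edge on its cycle with $H$. Hence every edge set $S$ of $\Gamma$ satisfies
$$\mathrm{MST}(H\cup S)=\mathrm{MST}\big(H\cup(S\cap B)\big).\tag{1}$$
Any spanning tree, together with the partition into singletons and infinite thresholds, is a filter of width at most $n^2$. We call such a filter *trivial*.

### 2.1 The Filter Theorem

The next theorem allows arbitrary dependence between the edges within a sample. This will let us apply it to vertex samples as well.

**Theorem 4.** *Let $R_1,\dots,R_L$ be independent random connected spanning subgraphs of $\Gamma$. Suppose that each $R_i$ misses any fixed set of $h$ edges with probability at most $\delta$. From the trees $F_i=\mathrm{MST}(R_i)$ alone, one can compute a filter whose width is at most $h$ with probability at least $1-2N\delta$.*

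*Proof.* Let $F=\bigcup_iF_i$ and $H=\mathrm{MST}(F)$. We build successively coarser partitions, starting with the singletons $\mathcal C_1$. Let $a_i(v)$ be the largest threshold of a cluster containing $v$ at a level below $i$, with $a_1(v)=0$. Every cluster will have a center, and we maintain the following invariant.

> Each vertex $v$ is joined to the center of its cluster in $\mathcal C_i$ by edges of $F$ of weight at most $a_i(v)$.

Suppose that $\mathcal C_i$ has at least two clusters. For distinct $C,D\in\mathcal C_i$, define
$$d(C,D)=\min_{u\in C,\,v\in D}\max\{a_i(u),a_i(v),F_i[u,v]\},\qquad t_C=\min_{D\ne C}d(C,D).$$
Let $C$ point to a cluster $D$ attaining this minimum. The centers of $C$ and $D$ are joined by edges of $F$ of weight at most $t_C$. Since $d$ is symmetric, $t_D\le t_C$.

Merge each weakly connected component of the pointer graph into one cluster of $\mathcal C_{i+1}$. Its center is the center of any cluster on the component's unique directed cycle. Every $C$ in the component reaches that cluster by following pointers, along which thresholds do not increase. Since $a_{i+1}(v)=\max\{a_i(v),t_C\}$ for $v\in C$, the invariant is preserved.

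The number of clusters at least halves at each level. So $\mathcal C_{\ell+1}$ is a single cluster for some $\ell\le L$, and there are at most $2N$ clusters in all. The definitions of $a_i$ and $B_{<i}$ give the following.

> $(*)$ If $uv\notin B_{<i}$, and $u,v$ lie in different clusters at every level below $i$, then $a_i(u),a_i(v)\le w(uv)$.

For $uv\notin B$, apply $(*)$ at the first level where $u$ and $v$ share a cluster. The invariant joins them through its center by edges of weight at most $w(uv)$. Thus $H[u,v]\le w(uv)$, and we have a filter.

To bound the width, condition on $R_1,\dots,R_{i-1}$. This fixes $\mathcal C_i$, $a_i$ and $B_{<i}$. For $C\in\mathcal C_i$, let $E_C$ be the set of edges that leave $C$ and are not in $B_{<i}$. If $|E_C|\le h$, there is nothing to prove.

Otherwise, with probability at least $1-\delta$, the graph $R_i$ contains one of the $h$ lightest edges of $E_C$, say $uv$. Then $F_i[u,v]\le w(uv)$, and $(*)$ gives $t_C\le w(uv)$. Hence $|B_C\setminus B_{<i}|<h$. A union bound over the clusters completes the proof. ∎

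### 2.2 Narrowing a Filter

**Theorem 5.** *Let $k\ge2$ be an integer with $NkL^3=O(n)$, and suppose that $kL^3$ servers are available. Suppose the leader holds a filter with a known width bound $h\le n^2$. Then, with failure probability $O(n^{-8})$, it can compute $\mathrm{MST}(\Gamma)$ in $O(1+\log_k h)$ steps. Each step takes $O(1)$ rounds and $O(n'kL^3+n)$ messages.*

*Proof.* Put $d=320kL$. Let $S$ be a set of edges of $G'$ whose membership both endpoints can test. Suppose that
$$|S\cap(B_C\setminus B_{<i})|\le d\quad\text{for all }i\text{ and }C\in\mathcal C_i.\tag{2}$$
We first show how the leader learns $S\cap B$.

The leader tells each node the thresholds of its clusters. For each such cluster $C$ and each $0\le j<2d$, node $u$ computes in $\mathbb F_P$ the value
$$\sum_{v:\ uv\in S,\ w(uv)<t_C}\operatorname{sign}(v-u)\,w(uv)^j.$$
By Lemma 2(b), the leader obtains the sums of these values over each group, and hence over each cluster. Edges inside $C$ cancel. What remains are the power sums of a vector with entries $\pm1$ at the weights of the edges in $S\cap B_C$.

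The leader processes the levels in increasing order, with no further communication. At level $i$ it already knows $S\cap B_{<i}$ and subtracts the contributions of those edges. By (2), sparse recovery yields the rest.

Now round $h$ up to a power of $k$, and repeat the following step.

If $h\le80kL$, then (2) holds when $S$ contains all edges. The leader learns $B$ and finishes by (1).

Otherwise, the leader distributes the seeds of $L$ fresh $p$-samples $S_1,\dots,S_L$, where $p=80kL/h$. Since $4ph=d$, Lemma 1(ii) gives (2) for all of them. The leader recovers all the sets $S_i\cap B$ simultaneously and computes each $\mathrm{MST}(H\cup S_i)$ by (1). By Lemma 1(i), the graph $H\cup S_i$ misses any fixed $h/k=80L/p$ edges with probability at most $8n^{-10}$. Theorem 4 therefore yields a filter of width at most $h/k$.

In one step, the lists and vectors of a node have total length $O(L\cdot L\cdot d)=O(kL^3)$, so Lemma 2(b) gives the stated cost. There are $O(L)$ steps, and each fails with probability $O(NL^2n^{-10})$. ∎

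## 3 MST of the Edges Touching a Small Set via Random Vertex-Sampling

Fix an integer $q$ with $L^3\le q\le n^{1/8}$; in particular, $q\ge80L$. Fix a set $T\subseteq V$ that is known to all nodes, contains node $1$, and has size at most $5n/q^7$. Let $X=V\setminus T$, and let $G_T$ consist of all edges with an endpoint in $T$. We compute $\mathrm{MST}(G_T)$ using $q^7+|T|$ servers. Throughout this section, edges and fragments are those of $G_T$.

The leader maintains a partition of $V$ into fragments, each meeting $T$. Initially, every $x\in X$ reports its lightest edge. These edges are in the MST and form $|T|$ fragments. The algorithm then runs $\rho=\lceil20\log_q n\rceil\le 20L$ phases. The terms used in the following outline are defined in the subsections below.

> **Algorithm 1: Cover-MST$(T,q)$**
>
> 1. Form the initial fragments.
> 2. Draw $\rho$ independent guides and compute their MSTs in parallel.
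> 3. For each guide in turn, if more than one fragment remains:
>    - (a) Determine the listed sets.
>    - (b) Find the hubs of every listed set that is not crowded.
>    - (c) Request edges from these hubs and merge fragments.

### 3.1 Guides

Let $m=q^3$, and let $Y=Y_1\cup\dots\cup Y_m$, where the $Y_i$ are independent $q^{-5}$-samples of $X$. The induced subgraph $J=G_T[T\cup Y]$ is called a *guide*. It is connected, since node $1$ is adjacent to all its other nodes.

**Lemma 6.** *With failure probability $O(n^{-7})$, the leader learns the MSTs of $\rho$ independent guides in $O(\log_q n)$ rounds using $O(nL^2)$ messages.*

*Proof.* Give each guide its own $q^4$ servers and its own leader. This is possible because $\rho q^4\le q^7$. By Lemma 1(ii), each $|Y_i|$ is at most $4n/q^5$, so a guide has $n'=O(n/q^2)$ nodes.

The guide's leader draws the seeds and notifies the members of $Y$. It also sends all $10Lm\le q^4$ seed words to the nodes of $T$, at a cost of $O(|T|q^4+n)=O(n)$ messages. Every node of $J$ now knows its edges in $J$.

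The nodes of $J$ report their edges to node $1$, which gives a trivial filter. Apply Theorem 5 with singleton groups and $k=q$. Its hypotheses hold because $n'qL^3=O(n)$ and $qL^3\le q^4$. It takes $O(\log_q n)$ steps of $O(n)$ messages each. Finally, the $O(\rho n/q^2)=O(n)$ tree edges are gathered by Lemma 2(a). ∎

### 3.2 Counting Crowded Sets

Consider a phase that begins with $N\ge2$ fragments and uses the guide $J$. Let $\sigma=|T|/N\ge1$. Give each of these fragments $A$ the *mass* $1+|A\cap T|/\sigma$, and extend mass additively to their unions. The total mass is $2N$.

A union is *small* if its mass is at most $q$. A small set thus contains at most $q$ fragments and at most $\sigma q$ nodes of $T$.

The leader runs Kruskal's algorithm on $J$ with the fragments contracted, for which it needs only $\mathrm{MST}(J)$. This multigraph is connected because every fragment meets $T$. The components that arise, including the fragments themselves, are the *merge sets*. They form a binary tree with root $V$.

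For a merge set $Z\ne V$, let $t_Z$ be the weight of the edge that joins it to its sibling. This is the lightest edge of $J$ leaving $Z$. The values $t_Z$ increase toward the root.

**Definition 7.** A small merge set $Z\ne V$ is *listed* if its parent is not small, or if it is the child of smaller mass of its parent. In a tie, one child is chosen by a fixed rule. For a listed set $Z$:

- $\mathrm{top}(Z)$ is the largest small merge set containing $Z$;
- a *hub* of $Z$ is a node of $X$, inside or outside $Z$, incident on an edge that leaves $Z$ and has weight less than $t_Z$;
- $Z$ is *crowded* if it has more than $q^6$ hubs.

There are fewer than $2N$ listed sets. Those containing a given node form a chain, along which the mass at least doubles at each step. Hence a node lies in at most $1+\log_2q\le L$ listed sets.

The next proof is a backwards analysis, in the manner of Chan's proof [5] of the sampling lemma of [9].

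**Lemma 8.** *For any fixed partition into $N$ fragments meeting $T$, the expected number of crowded sets is at most $4LN/q^3$.*

*Proof.* For the analysis, draw one more independent sample $Y_{m+1}$. Let $J^+=G_T[T\cup Y\cup Y_{m+1}]$, and let $M$ be the MST of $J^+$ with the fragments contracted. Let $\xi_i$ count the edges of $M$ that have an endpoint lying in $Y_i$ and in none of the other $m$ samples.

An edge has at most one endpoint in $X$, so $\sum_i\xi_i\le N-1$. By symmetry, $\mathbf E[\xi_{m+1}]\le N/(m+1)$.

Now condition on $Y_1,\dots,Y_m$, and let $Z$ be crowded. Since $q^6\ge80Lq^5$, Lemma 1(i) shows that $Y_{m+1}$ contains a hub of $Z$ with probability at least $1/2$. In that event, the lightest edge of $J^+$ leaving $Z$ has weight less than $t_Z$. This edge is in $M$ but not in $J$, so it is counted by $\xi_{m+1}$.

Any one edge leaves at most $2L$ listed sets. Therefore $\mathbf E[\xi_{m+1}]$ is at least the expected number of crowded sets divided by $4L$. ∎

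### 3.3 Finding the Hubs

**Lemma 9.** *With failure probability $O(n^{-9})$, the leader determines which listed sets are crowded, and finds all hubs of the others, in $O(1)$ rounds using $O(nL)$ messages.*

*Proof.* The leader sends two independent uniform elements $z,z'\in\mathbb F_P$ to all nodes. It also tells each node the thresholds of its listed sets, in order of inclusion. By Lemma 2(b), this costs $O(nL)$ messages.

Fix a listed set $Z$, with indicator function $\mathbf 1_Z$. For $x\in X$, define
$$c_x=\sum_{y\in T:\ w(xy)<t_Z}\big(\mathbf 1_Z(x)-\mathbf 1_Z(y)\big)z^y.$$
As a polynomial in $z$, this has degree at most $n$, and it is nonzero exactly when $x$ is a hub of $Z$. So, except with probability $n^2/P$, the support of the vector $c$ is the set of hubs.

For any function $f:X\to\mathbb F_P$, exchanging the order of summation gives
$$\sum_{x\in X}f(x)c_x=\sum_{x\in Z\cap X}f(x)\,\alpha_x-\sum_{y\in Z\cap T}\beta_y(f),\tag{3}$$
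where
$$\alpha_x=\sum_{y\in T:\ w(xy)<t_Z}z^y,\qquad \beta_y(f)=z^y\sum_{x\in X:\ w(xy)<t_Z}f(x).$$
Node $x$ can compute $\alpha_x$, and node $y$ can compute $\beta_y(f)$. The saving comes from the fact that $\alpha_x$ does not depend on $f$. We evaluate (3) for $2q^6+1$ functions: $f(x)=x^j$ for $0\le j<2q^6$, and $f(x)=(z')^x$.

Over all its listed sets, a node of $T$ has $O(Lq^6)=O(q^7)$ values $\beta_y(f)$. Since $N\le|T|\le5n/q^7$, Lemma 2(b) gives the leader their sums over each fragment using $O(n)$ messages.

A node $x\in X$ sends only $\alpha_x$ and its fragment label, sending the pair for its $i$-th listed set to server $i$. This costs $O(nL)$ messages in total. For each fragment and each $f$, server $i$ adds up the values $f(x)\alpha_x$ locally. The leader gathers the resulting $O(LNq^6)=O(n)$ words by Lemma 2(a). All nodes of a fragment have the same listed sets, so the leader can now evaluate (3) for every listed $Z$.

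The leader uses the power sums to look for a vector $\hat c$ on $X$ with at most $q^6$ nonzero entries. It accepts $\hat c$ if $\sum_x\hat c_x(z')^x$ equals the last value of (3). If no vector is accepted, it declares $Z$ crowded.

Assume that the support of $c$ is the set of hubs. If $Z$ is not crowded, then $c$ is found and accepted. If $Z$ is crowded, any vector found differs from $c$ and is independent of $z'$, so it is accepted with probability at most $n/P$. Over all listed sets, the failure probability is $O(n^3/P)=O(n^{-9})$. ∎

### 3.4 Merging Fragments

For every listed set $Z$ that is not crowded and every hub $x$ of $Z$, the leader requests

1. the $\lfloor\sigma q\rfloor+1$ lightest edges at $x$, or all its edges if it has fewer, and
2. the edges from $x$ to $T\cap\mathrm{top}(Z)$.

There are at most $2Nq^6(2\sigma q+1)\le6|T|q^7=O(n)$ requests for single edges. After duplicates are removed, at most $2|T|$ of them are addressed to any one hub. The leader scatters the requests to $|T|$ servers so that each server holds at most two per hub. The servers ask the hubs directly, and the leader gathers the answers. This takes $O(1)$ rounds and $O(n)$ messages.

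Call an edge *known* if it was requested or lies in $\mathrm{MST}(J)$. Call one of the $N$ fragments *frozen* if it is contained in $\mathrm{top}(Z)$ for some crowded $Z$. Each crowded set freezes at most $q$ fragments.

**Lemma 10.** *Let $A\ne V$ be a small union of fragments, none of them frozen. Then the lightest edge leaving $A$ is known.*

*Proof.* Let this edge be $e=uv$, with $u\in A$. If $e\in J$, then $e$ is the lightest edge of $J$ leaving $A$, so it lies in $\mathrm{MST}(J)$. Assume that $e\notin J$. Then $e$ has exactly one endpoint $x$ in $X$.

Let $W$ be the merge set containing $u$ after Kruskal's algorithm has processed all edges of $J$ lighter than $e$. None of these edges leaves $A$, so $W\subseteq A$. Thus $W$ is small, $v\notin W$, and $t_W>w(e)$. Let $W^*$ be the largest small merge set containing $W$. Choose $Z$ as follows.

- If $v\notin W^*$, let $Z=W^*$.
- If $v\in W^*$, consider the smallest merge set containing both $u$ and $v$. It is a proper ancestor of $W$ and is contained in $W^*$. Let $Z$ be its child of smaller mass.

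In both cases $Z$ is listed, $e$ leaves $Z$, and $t_Z\ge t_W>w(e)$. Hence $x$ is a hub of $Z$. Moreover, $\mathrm{top}(Z)=W^*$ contains the fragment of $u$, which is not frozen. So $Z$ is not crowded.

If $u\in T$, then $e$ joins $x$ to $T\cap\mathrm{top}(Z)$ and was requested under item 2. Otherwise $u=x$. Every edge at $x$ lighter than $e$ then ends in $A\cap T$, which has at most $\sigma q$ nodes. So $e$ was requested under item 1. ∎

The leader ends the phase by merging locally, with the masses and the frozen fragments held fixed. While some current fragment $A\ne V$ is small and contains no frozen fragment, it adds the lightest known edge leaving $A$. By Lemma 10, every added edge belongs to $\mathrm{MST}(G_T)$.

**Theorem 11.** *For $q$ and $T$ as fixed at the start of this section, Cover-MST gives its leader $\mathrm{MST}(G_T)$ with failure probability $O(n^{-7})$. It uses $O(\log_q n)$ rounds, $O(nL^2)$ messages and $q^7+|T|$ servers.*

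*Proof.* The guides are covered by Lemma 6, and each of the $\rho$ phases takes $O(1)$ rounds and $O(nL)$ messages. It remains to show that $\rho$ phases suffice.

Consider the ideal execution, in which all guide trees and hubs are computed correctly. By Lemmas 6 and 9, the actual execution differs from it with probability $O(n^{-7})$. In the ideal execution, the fragments at the start of a phase depend only on the earlier guides, so Lemma 8 applies.

Let $\Phi$ be the number of fragments if this number exceeds one, and zero otherwise. Suppose a phase starts with $N\ge2$ fragments and ends with more than one. Then each final fragment either has mass greater than $q$ or contains a frozen fragment. The value $\Phi'$ after the phase therefore satisfies
$$\mathbf E[\Phi']\le\frac{2N}{q}+q\cdot\frac{4LN}{q^3}\le\frac{3N}{q}.$$
After $\rho$ phases, $\mathbf E[\Phi]\le n(3/q)^\rho\le nq^{-\rho/2}\le n^{-9}$. By Markov's inequality, more than one fragment remains with probability at most $n^{-9}$. ∎

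## 4 Exact MST via Vertex- and Edge-Sampling

### 4.1 Reducing the Number of Fragments

Theorem 5 needs $N=O(n/(kL^3))$, so that the sums fit through the leader's links. To arrange this, we use Nowicki's result for the massively parallel computation (MPC) model. In this model the edges are distributed among machines, and in each round a machine may send and receive as many words as its memory holds.

**Theorem 12 (Nowicki [13, Corollary 2.4]).** *The MST of a connected graph with $n$ vertices and $m$ edges can be computed deterministically in $O(1)$ MPC rounds, with $O(n)$ words of memory per machine and $O(m)$ words in total.*

**Lemma 13.** *For a positive integer $\kappa\le\sqrt n$, the leader can learn a partition of $V$ into at most $n/\kappa$ fragments of $\mathrm{MST}(G)$, together with their tree edges, in $O(1)$ rounds using $O(n\kappa)$ messages.*

*Proof.* Each node selects its $\kappa$ lightest edges and its edge to node $1$. It notifies the other endpoints, and an edge selected twice is kept only by its smaller endpoint. Each node spreads its edges evenly over $\kappa$ servers.

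The selected edges form a connected graph $K$ with $O(n\kappa)$ edges, and each server holds $O(n)$ of them. The servers simulate the $O(\kappa)$ machines of Theorem 12 using Lemma 2(c). The leader then gathers $\mathrm{MST}(K)$.

Suppose $|A|\le\kappa$, and let $uv$ be the lightest edge of $G$ leaving $A$, with $u\in A$. All lighter edges at $u$ end in $A$, so $u$ selected $uv$. It follows that $uv$ is also the lightest edge of $\mathrm{MST}(K)$ leaving $A$. Starting from singletons, the leader can therefore add edges of $\mathrm{MST}(G)$ until every fragment has more than $\kappa$ nodes. ∎

### 4.2 Combining the Two Kinds of Sampling

We may assume that $k\le n^{1/100}$. For larger $k$, running the algorithm with $\lfloor n^{1/100}\rfloor$ takes $O(1)$ rounds and meets the message bound. Set
$$\lambda=\frac{\log n}{\log k},\qquad q=\big\lceil k^{\sqrt\lambda}\big\rceil=\big\lceil n^{1/\sqrt\lambda}\big\rceil.$$
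Then $2^{\sqrt{\log_2 n}}\le q\le\lceil n^{1/10}\rceil$, so $L^3\le q\le n^{1/8}$ for large $n$. Also,
$$\log_q n\le\sqrt\lambda\qquad\text{and}\qquad\log_kq\le\sqrt\lambda+1.\tag{4}$$

> **Algorithm 2: Tradeoff-MST$(k)$**
>
> 1. Apply Lemma 13 with $\kappa=kL^3$. Let $\Gamma$ be $G$ with the resulting $N$ fragments contracted. If $N=1$, go to Step 6.
> 2. Draw $L$ independent $q^{-7}$-samples of $V$ and send their seeds to all nodes. Add node $1$ to each sample to obtain $T_1,\dots,T_L$.
> 3. Run Cover-MST$(T_i,q)$ for all $i$ in parallel, with disjoint server sets.
> 4. Let $R_i$ be the image of $G_{T_i}$ in $\Gamma$. Gather the trees $\mathrm{MST}(R_i)$ and build a filter by Theorem 4.
> 5. Compute $\mathrm{MST}(\Gamma)$ by Theorem 5, with $h=q^{16}$.
> 6. Send each tree edge found in Steps 1 and 5 to its two endpoints.

**Theorem 14.** *With probability at least $1-1/n$, Tradeoff-MST$(k)$ tells every node its incident edges in $\mathrm{MST}(G)$, in $O(\sqrt\lambda)$ rounds and with $O(nk\sqrt\lambda\log^3n)$ messages.*

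*Proof.* Since $kL^3\le\sqrt n$, Step 1 takes $O(1)$ rounds and $O(nkL^3)$ messages. It ensures that $NkL^3\le n$.

Step 2 takes $O(1)$ rounds and $O(nL^2)$ messages by Lemma 2(b). We have $n\ge q^8\ge80Lq^7$, so Lemma 1(ii) gives $|T_i|\le4n/q^7+1\le5n/q^7$.

Step 3 needs at most $L(q^7+5n/q^7)\le n$ servers, so the $L$ executions can run in parallel. By Theorem 11 and (4), they take $O(\sqrt\lambda)$ rounds and $O(nL^3)$ messages in total.

In Step 4, every node sends its fragment label from Step 1 to the $L$ leaders of Step 3. The $i$-th of them computes $\mathrm{MST}(R_i)$ from $\mathrm{MST}(G_{T_i})$. The main leader gathers these $L(N-1)\le n$ edges. This takes $O(1)$ rounds and $O(nL)$ messages.

The graphs $R_i$ are independent, connected and spanning. Any $q^{16}$ edges of $\Gamma$ are distinct edges of the simple graph $G$, so together they have at least $q^8\ge80Lq^7$ endpoints in $V$. By Lemma 1(i), $R_i$ misses all of these edges with probability at most $8n^{-10}$. Theorem 4 thus gives a filter of width at most $q^{16}\le n^2$, except with probability $O(n^{-9})$.

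By Theorem 5 and (4), Step 5 consists of $O(1+16\log_kq)=O(\sqrt\lambda)$ steps. Each takes $O(1)$ rounds and $O(nkL^3)$ messages.

The contracted sets are fragments of $\mathrm{MST}(G)$, so their tree edges together with $\mathrm{MST}(\Gamma)$ form $\mathrm{MST}(G)$. Step 6 delivers these edges by Lemma 2(a), in $O(1)$ rounds with $O(n)$ messages.

The failure probabilities of all steps sum to $O(Ln^{-7})\le1/n$. ∎
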